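# Last-Iterate Convergence of Saddle-Point Dynamics to the Minimax Value without a Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projected Optimistic Gradient Descent Ascent (OGDA) and Extra-gradient (EG) methods for smooth convex-concave problems with set constraints. Huang, Meng, Sun and Ren analyze these methods when a saddle point exists, and estimate the objective error at the averaged iterate. We remove both the existence assumption and the averaging. Whenever the minimax value exists and is finite, the objective at the last iterate converges to it, even if neither player has an optimal strategy. In terms of a modulus $\omega$ of the problem, the error is $O(\omega(T))$ at the averaged iterate and $O(\omega(\sqrt T))$ at the last iterate. The square root cannot be improved, and the last-iterate constant necessarily depends on the dimension. We also correct the constant in the earlier ergodic bound and apply the results to two networked optimization problems.

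## I. Introduction

Optimal consensus and resource allocation are two basic problems of networked optimization. Through their Lagrangians, both become convex-concave problems with set constraints. Huang, Meng, Sun and Ren [1] use this reduction to solve them by projected OGDA and EG. Their main theorems assume that a saddle point exists. They assert convergence to a saddle point and an $O(1/T)$ objective error at the averaged iterate. The assumption is a real restriction: with non-identical local sets, a Lagrange multiplier may fail to exist even when all the sets are compact.

The two methods go back to Korpelevich [2] and Popov [3]. The projected OGDA iteration of [1] is the forward-reflected-backward method of Malitsky and Tam [4]. Ergodic $O(1/T)$ rates appear in [5], [6], and Golowich et al. [7] showed that the last iterate of EG can be as slow as $T^{-1/2}$. Cai, Oikonomou and Zheng [8] proved matching constrained upper bounds for EG and for Popov's two-projection scheme. Best-iterate rates for the method of [4] are given in [9]. These results concern problems that have a solution.

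Less is known when there is none. For Douglas-Rachford splitting under strong duality, Ryu, Liu and Yin [10, Lemma 5] identify the lower limit of the objective values and the limit of their running means. Malitsky [11] treats the primal-dual hybrid gradient method for linearly constrained problems without assuming a saddle point. Andrews, Carpentier and Taylor [12] obtain convergence of values for the augmented Lagrangian method, which is a proximal method for a single dual function. OGDA and EG have no such monotone objective. To our knowledge, convergence of their last-iterate values under strong duality alone has not been established.

The contributions are as follows.

**c1)** For both methods, the last-iterate value converges to the minimax value whenever that value exists and is finite. No attainment, boundedness or bilinearity is assumed, and the step-size ranges of [1] are retained.

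**c2)** We give a rate in terms of a modulus $\omega$. Examples show that its time scale $\sqrt T$ is optimal and that its dependence on the dimension cannot be removed.

**c3)** We extend the ergodic estimate to this setting. When a saddle point exists, the constant $1/2$ stated in [1] is incorrect, and the optimal leading constant is $2$.

Section II formulates the problem. Section III states the main results, and Section IV applies them to networks. Section V gives examples and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. Preliminaries and Formulation

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\Lambda$, $\mathcal P_\Lambda$ is the projection and $\mathcal N_\Lambda(z)$ is the normal cone at $z$.

### A. Problem Formulation

Consider $N$ agents on a connected undirected graph with Laplacian $L$, and write $\mathbf L=L\otimes I$. Agent $i$ has a nonempty closed convex set $\Omega_i$ and a convex cost, $f_i$ or $h_i$, with Lipschitz gradient on $\Omega_i$. Put $\Omega=\prod_i\Omega_i$. The consensus and resource allocation problems are

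$$\inf_{x\in\Omega}\ \sum_i f_i(x_i)\quad\text{s.t. }\mathbf Lx=0,\tag{1}$$

$$\inf_{y\in\Omega}\ \sum_i h_i(y_i)\quad\text{s.t. }\sum_i(W_iy_i-d_i)=0.\tag{2}$$

With $W=\operatorname{diag}(W_i)$ and $d=\operatorname{col}(d_i)$, the Lagrangians used in [1] are

$$L_1(x,v)=\sum_if_i(x_i)+v^\top\mathbf Lx+\tfrac12x^\top\mathbf Lx,$$

$$L_2(y,\zeta,\lambda)=\sum_ih_i(y_i)+\lambda^\top(Wy-d-\mathbf L\zeta)-\tfrac12\lambda^\top\mathbf L\lambda .$$

The variables $v,\zeta,\lambda$ are unconstrained, and $v,\lambda$ are the maximizing variables.

### B. Unified Problem Framework

Both Lagrangians fit the problem

$$\inf_{x\in\mathcal X}\sup_{y\in\mathcal Y}f(x,y),\tag{3}$$

where $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, closed and convex. Write $z=(x,y)$, $\Lambda=\mathcal X\times\mathcal Y$ and

$$F=(\nabla_xf,-\nabla_yf),\qquad P(x)=\sup_{y\in\mathcal Y}f(x,y),\qquad D(y)=\inf_{x\in\mathcal X}f(x,y).$$

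**Assumption 1.** On $\Lambda$, the function $f$ is convex-concave and continuously differentiable, and $F$ is $\kappa$-Lipschitz.

**Assumption 2.** The minimax value exists and is finite: $\inf_{\mathcal X}P=\sup_{\mathcal Y}D=f^*\in\mathbb R$.

*Remark 1.* The smoothness hypothesis of [1] gives Assumption 1 with $\kappa=2\max(l_{xx},l_{xy},l_{yx},l_{yy})$. Existence of a saddle point is Assumption 2 together with attainment of both extrema. We require neither to be attained.

For an initial point $z_0\in\Lambda$ and a step-size $\alpha>0$, define

$$\omega(t)=\inf_{z=(x,y)\in\Lambda}\Big\{P(x)-D(y)+\frac{\|z-z_0\|^2}{\alpha t}\Big\},\qquad t>0.\tag{4}$$

Under Assumption 2, $\omega$ is finite, nonnegative and nonincreasing, and $\omega(t)\to0$ as $t\to\infty$. Also, $t\omega(t)$ is nondecreasing. If a saddle point $z^*$ exists, then $\omega(t)\le\|z_0-z^*\|^2/(\alpha t)$.

## III. Saddle-Point Dynamics

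### A. Primal-dual algorithm via OGDA method

Starting from $z_{-1}=z_0\in\Lambda$, the iteration is

$$z_{k+1}=\mathcal P_\Lambda\big(z_k-2\alpha F(z_k)+\alpha F(z_{k-1})\big).\tag{5}$$

Its averaged iterate is $\hat z_T=\frac1T\sum_{k=1}^Tz_k$.

### B. Primal-dual algorithm via EG method

Starting from $z_0\in\Lambda$, the iteration is

$$z_{k+\frac12}=\mathcal P_\Lambda\big(z_k-\alpha F(z_k)\big),\qquad z_{k+1}=\mathcal P_\Lambda\big(z_k-\alpha F(z_{k+\frac12})\big).\tag{6}$$

Its averaged iterate is $\hat z_T=\frac1T\sum_{k=1}^Tz_{k-\frac12}$.

### C. Convergence analysis

Define

$$B_T=\min\Big\{(n+m)\,\omega(\sqrt T),\ \sum_{i\ge0:\ 4^i\le T}\omega(2^i\sqrt T)\Big\}.\tag{7}$$

The first entry shows that $B_T\to0$. The second does not involve the dimension. The main result is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–2 hold and let $0<\alpha<1/(2\kappa)$. Then the OGDA iterates (5) satisfy $f(z_T)\to f^*$ and $z_T-z_{T-1}\to0$. More precisely:*

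*(i) There is a constant $C$, depending only on $\alpha\kappa$, such that for all $T\ge1$,*

$$|f(z_T)-f^*|\le CB_T.\tag{8}$$

*(ii) Let $\sigma=\sqrt{2/(1-4\alpha^2\kappa^2)}$ and $c_T=(1+\sigma/\sqrt T)^2$. For all $T\ge1$,*

$$|f(\hat z_T)-f^*|\le5c_T\,\omega(T).\tag{9}$$

*If $z^*$ is a saddle point, then also*

$$|f(\hat z_T)-f^*|\le\frac{2c_T}{\alpha T}\|z_0-z^*\|^2.\tag{10}$$

*(iii) If a saddle point exists, $z_k$ converges to one. Otherwise $\|z_k\|\to\infty$.*

The counterpart for EG is proved in Appendix B.

**Theorem 2.** *Let Assumptions 1–2 hold and let $0<\alpha<1/\kappa$. All conclusions of Theorem 1 hold for the EG iterates (6), with $\sigma=\sqrt{2/(1-\alpha\kappa)}$. Moreover, $z_T-z_{T-\frac12}\to0$, and (8) also holds at $z_{T-\frac12}$.*

*Remark 2.* Part (i) is the principal new statement. The convergent case of (iii) is classical [2], [4]. If a saddle point exists, then $B_T\le2\|z_0-z^*\|^2/(\alpha\sqrt T)$, which is the order known from [7], [8]. In that case one usually bounds the error by a residual times the distance to a saddle point. Here there may be no such point, and both $x_k$ and $y_k$ may be unbounded. We instead compare averages over the last $1,2,4,\dots$ iterates. Their displacements from the last iterate form nearly obtuse angles with one another, and the dimension limits their total contribution.

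*Remark 3.* Theorems 1–2 of [1] state (10) with $1/2$ in place of $2c_T$. Their proof uses $f(\hat x_T,\hat y_T)\le f(\hat x_T,y^*)$, which does not follow from the saddle-point property. Example 1 disproves that bound and shows that the leading constant $2$ is optimal.

## IV. Distributed Algorithms via Saddle-Point Dynamics

For $L_1$ and $L_2$, each agent's block of $F$ involves only its own data and its neighbors' variables. The projection also splits across agents. Hence (5) and (6) are distributed algorithms, as developed in [1]. Assumption 1 holds for both Lagrangians. Below, $\alpha$ is chosen as in Theorem 1 or 2.

### A. Distributed constrained optimal consensus problem

**Corollary 1.** *Suppose that (1) has a finite optimal value $f^*$ and that $\sup_v\inf_{x\in\Omega}L_1=f^*$. For either method, $\mathbf Lx_T\to0$, and $L_1(x_T,v_T)\to f^*$ at the rate (8).*

*Proof.* The function $P$ equals the cost at feasible points and $+\infty$ elsewhere, so Assumption 2 holds. The increment $v_T-v_{T-1}$ tends to zero, and it equals $\alpha\mathbf Lx_T+o(1)$. ∎

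### B. Distributed resource allocation problem

**Corollary 2.** *Suppose that (2) has a finite optimal value $h^*$ and no Lagrangian duality gap. For either method, $\sum_i(W_iy_{i,T}-d_i)\to0$, and $L_2(y_T,\zeta_T,\lambda_T)\to h^*$ at the rate (8).*

*Proof.* The quantity $\inf_\zeta\sup_\lambda L_2$ equals the cost for feasible $y$ and $+\infty$ otherwise. The function $D$ is the usual dual function when all $\lambda_i$ agree, and is $-\infty$ otherwise. Thus Assumption 2 holds. Vanishing increments give $\nabla_\lambda L_2\to0$ along the iterates, and the blocks of this gradient sum to the constraint violation. ∎

*Remark 4.* For feasible problems with compact $\Omega_i$, there is no duality gap, by the minimax theorem [17, Corollary 37.3.2]. A saddle point may still be absent. In (1), let two agents have the unit discs centered at $(\pm1,0)$, let $f_1$ be the second coordinate, and let $f_2=0$. Only the origin is feasible. Both normal cones there are horizontal, so no multiplier exists.

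## V. Examples

The examples apply to both methods, and we take $\alpha=1$. If $F(z)=hAz$ and the projections are inactive, each method is an Euler step with an $O(h^2)$ perturbation. As $h\to0$, the iterates therefore converge to the solution of $\dot z=-Az$, uniformly for bounded $s=kh$. The projections are inactive for small $h$ on any compact time interval on which this solution stays in the interior of $\Lambda$.

*Example 1 (the ergodic constant).* Let $f=hxy$ on $\mathbb R^2$, with $z_0=(1,0)$ and $h=\pi/(2T)$. The unique saddle point is $0$, and the limiting curve is $(\cos s,\sin s)$. Hence $\hat z_T\to(2/\pi,2/\pi)$ and $Tf(\hat z_T)\to2/\pi>1/2$. This contradicts the bound stated in [1].

Now restrict to $x\ge0$ and take $z_0=(\sin\eta,-\cos\eta)$ with small $\eta>0$. The saddle points are $(0,y)$ with $y\ge0$, and $z^*=0$ is at distance $1$ from $z_0$. For $s\le\pi-2\eta$, the limiting curve is $(\sin(s+\eta),-\cos(s+\eta))$. It ends within $\eta$ of the saddle point $(0,1)$. For small fixed $h$, inequality (11) below, applied at that saddle point, then gives $\lim_k y_k\ge1-2\eta$. All $x$-coordinates are nonnegative, so

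$$\liminf_{T\to\infty}Tf(\hat z_T)\ge\big(2\cos\eta-o_{h\to0}(1)\big)(1-2\eta).$$

The right side can be arbitrarily close to $2$.

*Example 2 (the time scale).* This is the bilinear example of [7]. Let $f=hxy$ on $\mathbb R^2$, with $h=T^{-1/2}$ and $\|z_0\|=1$. In complex notation, EG multiplies the iterate by $1+ih-h^2$. The characteristic roots of OGDA are $ih+\frac12(1\pm\sqrt{1-4h^2})$. In both cases $\|z_T\|^2\to1/e$.

Rotate $z_0$ so that $x_T=y_T$. Then $f(z_T)\sim1/(2e\sqrt T)$, while $f^*=0$ and $\omega(t)\le1/t$. Even in the plane, therefore, no bound $C\omega(t_T)$ with $t_T/\sqrt T\to\infty$ is possible.

*Example 3 (the dimension).* Let $m=n$ and $\mu_j=(4j+1)\pi/4$ for $0\le j<n$. Set

$$f(x,y)=\frac1T\sum_j\mu_jx^{(j)}y^{(j)},\qquad x_0^{(j)}=\frac{\sqrt T}{\mu_j},\qquad y_0=0,$$

with $\mathcal X=\mathbb R^n$ and $\mathcal Y=\{y:f(x_0,y)\le3\}$. The origin is a saddle point, so $f^*=0$. Since $P(x_0)-D(y_0)=3$, we have $\omega\le3$.

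The limiting curve of $z_k/\sqrt T$ has components $(\cos\mu_js,\sin\mu_js)/\mu_j$, where $s=k/T\in[0,1]$. It stays in the interior of the rescaled constraint set, because

$$\sum_j\frac{\sin\mu_js}{\mu_j}<3.$$

Indeed, for $s>0$ the terms with $\mu_j\le1/s$ total at most $1+1/\pi$. The others total at most $s/\sin(\pi s/2)\le1$, by Abel summation. Consequently,

$$\lim_{T\to\infty}f(z_T)=\sum_j\frac1{2\mu_j}\ge\frac{\ln(n+1)}{2\pi}.$$

Thus the factor $n+m$ in (7) cannot be replaced by a constant.

## VI. Conclusion

The last-iterate values of projected OGDA and EG converge on every smooth finite-dimensional convex-concave problem with a finite minimax value. The result concerns values and increments, since the iterates themselves diverge when there is no saddle point. The optimal dimension factor lies between logarithmic and linear order, and we have not determined it.

## Appendix

Replacing $f$ by $\alpha f$, we assume $\alpha=1$. The Lipschitz constant of $F$ is then $\theta$, the original product $\alpha\kappa$. The letter $C$ denotes constants depending only on $\theta$.

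For $w=(p,q)$ and $z=(x,y)$ in $\Lambda$, put

$$Q(w,z)=f(p,y)-f(x,q).$$

This function is convex in $w$, and it satisfies $Q(w,z)=-Q(z,w)$ and $Q(w,z)\le\langle F(w),w-z\rangle$. In particular, $F$ is monotone.

For each method we will construct points $w_k\in\Lambda$, vectors $u_k$ and numbers $r_k,e_k\ge0$, with $u_0=z_0$ and $r_0=e_0=0$. For all $k\ge1$ and $z\in\Lambda$, they satisfy

$$Q(w_k,z)+r_k^2\le\tfrac12\|u_{k-1}-z\|^2-\tfrac12\|u_k-z\|^2+e_{k-1}-e_k,\tag{11}$$

$$\|u_{k-1}-w_k\|\le\sigma r_k,\qquad\|u_k-w_k\|\le\sigma r_k,\qquad e_k\le\sigma^2r_k^2.\tag{12}$$

Such inequalities are standard in the approximate proximal point view of these methods [5], [6], [13]. The four preliminary lemmas use no other property of the algorithms.

Write $E(i,j)=\sum_{k=i}^jr_k^2$ and $s_{k,l}=u_k-u_{k-l}$. For $1\le l\le k$, define

$$\hat w_{k,l}=\frac1l\sum_{i=0}^{l-1}w_{k-i},\qquad a_{k,l}=\frac1l\sum_{i=0}^{l-1}s_{k,i},\qquad b_{k,l}=u_k-\hat w_{k,l},$$

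$$\Delta_{k,l}=\frac1l\big(\|s_{k,l}\|^2+\|a_{k,l}\|^2+\|b_{k,l}\|^2+e_{k-l}\big).$$

Summing (11) over the last $l$ steps and using convexity gives

$$l\,Q(\hat w_{k,l},z)\le\tfrac12\|s_{k,l}\|^2+\langle s_{k,l},z-u_k\rangle+e_{k-l}.\tag{13}$$

By (12) and the Cauchy–Schwarz inequality,

$$\|a_{k,l}-b_{k,l}\|^2\le\sigma^2E(k-l+1,k)/l.\tag{14}$$

**Lemma 1.** *For $k\ge1$,*

$$\|u_k-u_0\|^2\le4k\omega(k),\qquad E(1,k)\le k\omega(k).\tag{15}$$

*The bounds (9)–(10) hold at $\hat w_{T,T}$. If $r_k\to0$, conclusion (iii) of Theorem 1 holds for both $u_k$ and $w_k$.*

*Proof.* Fix $z=(x,y)\in\Lambda$ with $\Gamma=P(x)-D(y)<\infty$, and let $R=\|z_0-z\|$. Since $Q(w,z)\ge-\Gamma$ for all $w\in\Lambda$, summing (11) gives

$$\|u_k-z\|^2+2E(1,k)\le R^2+2k\Gamma.$$

The triangle inequality and an infimum over $z$ give (15).

Let $\rho^2=R^2+2T\Gamma$ and $\hat w=\hat w_{T,T}=(\hat p,\hat q)$. The last display and (12) give $\|\hat w-z\|\le\rho(1+\sigma/\sqrt T)$. Moreover,

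$$f(\hat w)-f^*\le\Gamma+Q(\hat w,(x,\hat q)),\qquad f^*-f(\hat w)\le\Gamma+Q(\hat w,(\hat p,y)).$$

Each of these two comparison points $z'$ satisfies $\|z_0-z'\|\le R+\|\hat w-z\|\le2\rho\sqrt{c_T}$. Summing (11) also gives $Q(\hat w,z')\le\|z_0-z'\|^2/(2T)$. Hence

$$|f(\hat w)-f^*|\le(1+4c_T)\Gamma+2c_TR^2/T,$$

which proves (9) and (10).

Suppose $r_k\to0$. Then $u_k-w_k\to0$ and $e_k\to0$. By (11), any cluster point $\bar w$ satisfies $Q(\bar w,z)\le0$ for all $z\in\Lambda$, so it is a saddle point. If there is no saddle point, the norms therefore tend to infinity. If $z^*$ is one, then $\frac12\|u_k-z^*\|^2+e_k$ is nonincreasing, so a cluster point exists. Taking that cluster point as $z^*$ proves convergence. ∎

From now on, fix $T\ge1$ and put $\varepsilon=\omega(\sqrt T)$. The monotonicity properties of $\omega$ give $l\omega(l)\le\varepsilon\max(l,\sqrt T)$.

**Lemma 2.** *For $1\le l\le k\le T$,*

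$$E(1,T)\le C\varepsilon\sqrt T,\tag{16}$$

$$\|s_{T,l}\|^2\le\|s_{k,l}\|^2+C\varepsilon\sqrt T,\tag{17}$$

$$l\Delta_{k,l}\le C\big(l\omega(l)+\varepsilon\sqrt T\big)\le C\varepsilon(l+\sqrt T).\tag{18}$$

*If $2l^2\le T$, then also*

$$l\Delta_{T,l}\le CE(T-2l^2,T).\tag{19}$$

*Proof.* Put $g_t=u_{t-1}-u_t$ and $\xi_t=\frac12(u_{t-1}+u_t)-w_t$. Then $\|g_t\|\le2\sigma r_t$ and $\|\xi_t\|\le\sigma r_t$. At step $t$, the difference of squares in (11) equals $\langle g_t,\frac12(u_{t-1}+u_t)-z\rangle$.

Add (11) at step $t$, with $z=w_{t-l}$, to (11) at step $t-l$, with $z=w_t$. The two $Q$ terms cancel. For $l\le i\le k$, summing over $i<t\le k$ gives

$$E(i+1,k)+\tfrac12\|s_{k,l}\|^2\le\tfrac12\|s_{i,l}\|^2+e_i+e_{i-l}+\sum_{t=i+1}^k\big(\langle g_t,\xi_{t-l}\rangle+\langle g_{t-l},\xi_t\rangle\big).\tag{20}$$

Each summand on the right is at most $4\sigma^2r_tr_{t-l}$, so

$$\|s_{k,l}\|^2\le\|s_{i,l}\|^2+CE(i-l,k).\tag{21}$$

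Taking $i=l$ and using (15) gives

$$\|s_{k,l}\|^2\le4l\omega(l)+CE(1,k).\tag{22}$$

To prove (16), let $1\le M<T$ and $H=M\omega(M)+E(1,T)$. Average (20), with $i=M$ and $k=T$, over $l=1,\dots,M$. By (15) and (22), the terms on the right before the sum are at most $CM\omega(M)$.

In each of the two resulting double sums, group the terms containing the same $\xi_j$. Its coefficient is $1/M$ times a sum of at most $M$ consecutive vectors $g_t$, with indices in $[1,T]$. By (22), such a sum has norm at most $C\sqrt H$. Also, $\sum_{j\le T}\|\xi_j\|\le\sigma\sqrt{TH}$. Adding $E(1,M)\le M\omega(M)$, we obtain

$$E(1,T)\le C_0M\omega(M)+C_0\frac{\sqrt T}{M}\big(M\omega(M)+E(1,T)\big)$$

for some $C_0\ge1$. By (15), this also holds when $M\ge T$. Choosing $M=\lceil2C_0\sqrt T\rceil$ proves (16).

Now (21) gives (17). The bounds (22), (14) and (12) give (18).

Finally, let $2l^2\le T$. Average (21), with $k=T$, over the $l^2$ indices $T-l^2<i\le T$. We have $\|s_{i,l}\|^2\le4\sigma^2lE(i-l+1,i)$, and each $r_t^2$ occurs in at most $l$ of these windows. Hence $\|s_{T,l}\|^2\le CE(T-2l^2,T)$. The same bound holds for all smaller lags, and (19) follows from (12) and (14). ∎

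Let $\mathcal M$ be the set of powers of two in $(\sqrt{T/2},T]$. Note that $\sum_{M\in\mathcal M}\sqrt T/M\le C$.

The next lemma is the only estimate involving the dimension. Its use of angles is similar in spirit to the length estimates for self-contracted curves [16].

**Lemma 3.** *We have $\sum_{M\in\mathcal M}\Delta_{T,M}\le CB_T$.*

*Proof.* By (18), the sum is at most $C\varepsilon+C\sum_{M\in\mathcal M}\omega(M)$. This is bounded by a constant times the second entry of (7). It remains to prove the bound $C(n+m)\varepsilon$.

Fix $k\le T$, and let $M\le V\le k$ with $M,V\in\mathcal M$. For $1\le l\le M$, apply (13) to both terms of

$$Q(\hat w_{k,l},\hat w_{k,V})+Q(\hat w_{k,V},\hat w_{k,l})=0.$$

Together with (18), this gives

$$\langle s_{k,l},b_{k,V}\rangle\le\tfrac12\|s_{k,l}\|^2+e_{k-l}+\frac lV\Big(\tfrac12\|s_{k,V}\|^2+\|s_{k,V}\|\|b_{k,l}\|+e_{k-V}\Big)\le C\varepsilon M.$$

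Since $s_{k,0}=0$, averaging over $0\le l<M$ gives $\langle a_{k,M},b_{k,V}\rangle\le C\varepsilon M$. We also have $\|a_{k,M}\|^2\le C\varepsilon M$ by (18), and $\|a_{k,V}-b_{k,V}\|^2\le C\varepsilon$ by (14) and (16). Hence $\langle a_{k,M},a_{k,V}\rangle\le C\varepsilon M$.

For $2^i\in\mathcal M$ with $2^i\le k$, put $v_i=2^{-i/2}a_{k,2^i}$. We have shown the one-sided bound

$$\langle v_i,v_j\rangle\le C\varepsilon\,2^{-|i-j|/2}.$$

For nonnegative coefficients $t_i$, it implies $\|\sum_it_iv_i\|^2\le C\varepsilon\sum_it_i^2$. Splitting into positive and negative parts extends this to all real coefficients, with twice the constant.

The matrix with columns $v_i$ therefore has squared operator norm at most $C\varepsilon$. Its rank is at most $n+m$, so its squared Frobenius norm satisfies

$$\sum_{M\in\mathcal M,\ M\le k}\frac{\|a_{k,M}\|^2}{M}\le C(n+m)\varepsilon\qquad\text{for every }k\le T.\tag{23}$$

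With (12), (14) and (16), this controls all terms of $\sum_M\Delta_{T,M}$ except those containing $s_{T,M}$. For these, use the identity

$$s_{k,M}=2a_{k,2M}-a_{k,M}-a_{k-M,M},\qquad k\ge2M.$$

If $M\le T/4$, there are at least $T/2$ indices $k\in[2M,T]$. Averaging (17) over them gives

$$\frac{\|s_{T,M}\|^2}{M}\le\frac CT\Big(\sum_{k=M}^T\frac{\|a_{k,M}\|^2}{M}+\sum_{k=2M}^T\frac{\|a_{k,2M}\|^2}{2M}\Big)+\frac{C\varepsilon\sqrt T}{M}.$$

Sum over these $M\in\mathcal M$ and apply (23) for each $k$. The result is at most $C(n+m)\varepsilon$. At most two elements of $\mathcal M$ exceed $T/4$, and each contributes at most $C\varepsilon$ by (18). ∎

**Lemma 4.** *With $K_T=\sum_{k=1}^Tr_k^2/\sqrt{T-k+1}$, we have*

$$|f(w_T)-f^*|\le C(K_T+B_T).$$

*Proof.* For $w=(p,q)$ and $w'=(p',q')$ in $\Lambda$,

$$f(w)-f(w')=Q(w,z)+Q(w',z),\qquad z=(p',q).\tag{24}$$

Apply this to $\hat w_{T,M}$ and $\hat w_{T,V}$, in both orders, where $M\le V\le\min(2M,T)$. In each case $\|z-u_T\|^2\le\|b_{T,M}\|^2+\|b_{T,V}\|^2$. Thus (13) gives

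$$|f(\hat w_{T,M})-f(\hat w_{T,V})|\le C(\Delta_{T,M}+\Delta_{T,V}).$$

Join $w_T=\hat w_{T,1}$ to $\hat w_{T,T}$ through the powers of two. We have $|f(\hat w_{T,T})-f^*|\le C\varepsilon$ by Lemma 1, and $\Delta_{T,T}\le C\varepsilon$ by (18). Therefore

$$|f(w_T)-f^*|\le C\varepsilon+C\sum_{M=2^i\le T}\Delta_{T,M}.$$

Here $\varepsilon\le B_T$, and Lemma 3 handles the terms with $2M^2>T$. For the others, use (19). The coefficient of $r_k^2$ in the resulting sum is at most

$$C\sum_{i\ge0:\ 2\cdot4^i\ge T-k}2^{-i}\le\frac{C}{\sqrt{T-k+1}}.$$

These terms therefore total at most $CK_T$. ∎

For each method, it remains to verify (11)–(12) and to prove

$$K_T\le C\omega(\sqrt T).\tag{25}$$

Since $r_T^2\le K_T$, this estimate also gives $r_T\to0$.

### A. Proof of Theorem 1

*Step 1: verification of (11)–(12).* Write $F_k=F(z_k)$ and $\delta_k=z_k-z_{k-1}$, so that $\delta_0=0$. By (5),

$$\nu_k:=-\delta_k-2F_{k-1}+F_{k-2}\in\mathcal N_\Lambda(z_k),\qquad k\ge1.$$

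Set

$$w_k=z_k,\quad u_k=z_k-F_k+F_{k-1},\quad\beta_k=\|u_{k-1}-z_k\|,\quad\gamma_k=\|u_k-z_k\|.$$

Since $u_{k-1}-u_k=F_k+\nu_k$, we have

$$Q(z_k,z)\le\langle u_{k-1}-u_k,z_k-z\rangle=\tfrac12\|u_{k-1}-z\|^2-\tfrac12\|u_k-z\|^2-\tfrac12\beta_k^2+\tfrac12\gamma_k^2.$$

Also $\gamma_k\le\theta\|\delta_k\|\le\theta(\beta_k+\gamma_{k-1})$, so $\gamma_k^2\le2\theta^2(\beta_k^2+\gamma_{k-1}^2)$. Since $\sigma^{-2}=\frac12-2\theta^2$, conditions (11)–(12) hold with

$$e_k=\tfrac12\gamma_k^2,\qquad r_k^2=(\beta_k^2+\gamma_{k-1}^2)/\sigma^2.$$

The definitions also give

$$\|\delta_k\|^2\le Cr_k^2,\qquad r_k^2\le C(\|\delta_k\|^2+\|\delta_{k-1}\|^2).\tag{26}$$

*Step 2: a two-index inequality.* Comparing an iteration with itself at two indices goes back to Crandall and Liggett [14]. Random walks are used for related fixed-point recursions in [15]. For OGDA we use the following function, defined for $k,j\ge0$:

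$$\chi(k,j)=\tfrac12\|z_k-z_j\|^2+\langle F_{k-1}-F_{j-1},z_k-z_j\rangle+\tfrac\theta2\big(\|\delta_k\|^2+\|\delta_j\|^2\big).$$

For $k,j\ge1$, expansion gives

$$\begin{aligned}2\chi(k,j)-\chi(k-1,j)-\chi(k,j-1)={}&-\langle\nu_k-\nu_j,z_k-z_j\rangle\\&-\langle F_{k-1}-F_{j-1},z_{k-1}-z_{j-1}\rangle-G_k-G_j,\end{aligned}$$

where

$$G_k=\tfrac12\|\delta_k\|^2+\langle F_{k-1}-F_{k-2},\delta_k\rangle-\tfrac\theta2\big(\|\delta_k\|^2-\|\delta_{k-1}\|^2\big).$$

Put $c=\frac12-\theta>0$. Lipschitz continuity and Young's inequality give $G_k\ge c\|\delta_k\|^2$. Both $F$ and $\mathcal N_\Lambda$ are monotone, so

$$\chi(k,j)+\tfrac c2\big(\|\delta_k\|^2+\|\delta_j\|^2\big)\le\tfrac12\chi(k-1,j)+\tfrac12\chi(k,j-1).$$

On the diagonal, $\chi(k,k)=\theta\|\delta_k\|^2\le\frac12\|\delta_k\|^2$. Consequently,

$$(1+c\,\mathbf 1_{k=j})\chi(k,j)+\tfrac c4\big(\|\delta_k\|^2+\|\delta_j\|^2\big)\le\tfrac12\chi(k-1,j)+\tfrac12\chi(k,j-1).\tag{27}$$

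For $0\le k,j\le T$, Lipschitz continuity, (12) and (26) give $\chi(k,j)\le C(\|u_k-u_j\|^2+E(1,T))$. By Lemma 2,

$$\chi(k,j)\le C\varepsilon\big(|k-j|+\sqrt T\big).\tag{28}$$

*Step 3: proof of (25).* Start a random walk $(I_t,J_t)$ at $(T,T)$. At each of $T$ steps, decrease one coordinate by $1$, chosen by an independent fair coin. Both coordinates are at least $1$ for $t<T$. The difference $S_t=I_t-J_t$ is a simple symmetric random walk. Define

$$\pi_t=(1+c)^{-\#\{0\le i<t:\ S_i=0\}}.$$

The weight $\pi_{t+1}$ is determined by the walk up to time $t$, and $\pi_{t+1}(1+c\,\mathbf 1_{S_t=0})=\pi_t$. Multiply (27) at $(I_t,J_t)$ by $\pi_{t+1}$, take expectations and sum. Since $\chi(T,T)\ge0$, (28) gives

$$\frac c4\,\mathbb E\sum_{t=0}^{T-1}\pi_{t+1}\big(\|\delta_{I_t}\|^2+\|\delta_{J_t}\|^2\big)\le C\varepsilon\,\mathbb E\big[\pi_T(|S_T|+\sqrt T)\big].\tag{29}$$

We use the classical formula [18, Section III.3] and its elementary bounds:

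$$p_a:=\mathbb P(S_1\ne0,\dots,S_{2a}\ne0)=\binom{2a}{a}4^{-a},\qquad\frac1{2\sqrt{a+1}}\le p_a\le\frac1{\sqrt{a+1}}.$$

Consider the right side of (29). The process $\pi_t(|S_t|+1/c)$ is a martingale, as one checks separately for $S_t=0$ and $S_t\ne0$. Hence $\mathbb E[\pi_T|S_T|]\le1/c$.

An excursion of the simple random walk has length at least $s$ with probability at most $\sqrt{2/s}$. If there are exactly $i$ zeros before time $T$, one of the first $i$ excursions has length at least $T/i$. Thus

$$\mathbb E\pi_T\le\sum_{i\ge1}(1+c)^{-i}\,i\sqrt{2i/T}\le C/\sqrt T.$$

The right side of (29) is therefore at most $C\varepsilon$.

For the left side, fix an integer $0\le a<T/2$. By time $2a$, at least one coordinate has taken the value $T-a$. With probability $p_a$, we have $\pi_{t+1}=1/(1+c)$ for every $t\le2a$. The coefficient of $\|\delta_{T-a}\|^2$ in (29) is thus at least $cp_a/(4+4c)$, and

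$$\sum_{0\le a<T/2}\frac{\|\delta_{T-a}\|^2}{\sqrt{a+1}}\le C\varepsilon.$$

The terms with $T/2\le a<T$ total at most $CE(1,T)/\sqrt T\le C\varepsilon$. By (26), this proves (25).

Lemma 4 now gives (i), and Lemma 1 gives (ii) and (iii). Finally, $z_T-z_{T-1}\to0$ by (26). ∎

### B. Proof of Theorem 2

Set $w_k=z_{k-\frac12}$, $u_k=z_k$ and $e_k=0$. Put $\beta_k=\|z_{k-1}-w_k\|$ and $\gamma_k=\|z_k-w_k\|$. The two projections in (6) give

$$\langle F(w_k),z_k-z\rangle\le\langle z_{k-1}-z_k,z_k-z\rangle,$$

$$\langle F(z_{k-1}),w_k-z_k\rangle\le\langle z_{k-1}-w_k,w_k-z_k\rangle.$$

Adding them and using Lipschitz continuity, we obtain

$$Q(w_k,z)\le\tfrac12\|z_{k-1}-z\|^2-\tfrac12\|z_k-z\|^2-\tfrac12(\beta_k^2+\gamma_k^2)+\theta\beta_k\gamma_k.$$

Thus (11)–(12) hold with $r_k^2=(\beta_k^2+\gamma_k^2)/\sigma^2$.

Let $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+\mathcal N_\Lambda(z))$ be the tangent residual. We use [8, Theorem 2]: for a monotone $\kappa$-Lipschitz operator on a closed convex set, an EG step of size less than $1/\kappa$ does not increase this residual. That paper assumes throughout that a solution exists. The assumption is harmless here, since intersecting $\Lambda$ with a sufficiently large ball ensures a solution and changes neither a given step nor its two residuals.

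Since $z_{k-1}-F(w_k)-z_k\in\mathcal N_\Lambda(z_k)$, we have $\operatorname{res}(z_k)\le Cr_k$. Nonexpansiveness of the projection gives $\beta_{k+1}\le\operatorname{res}(z_k)$ and $\gamma_{k+1}\le\theta\beta_{k+1}$. It follows that $r_k\le Cr_j$ whenever $1\le j\le k$, and hence $r_k^2\le CE(1,k)/k$. Splitting the sum defining $K_T$ at $T/2$ and using (16) gives

$$K_T\le CE(1,T)/\sqrt T\le C\varepsilon.$$

This is (25). Lemmas 1 and 4 give (ii), (iii), and (8) at $w_T$. Both $z_T-z_{T-1}$ and $z_T-w_T$ tend to zero by (12).

It remains to pass from $w_T$ to $z_T$. Apply (24) to these two points, in both orders. The mixed point $z$ lies within $\gamma_T$ of each. Hence $Q(z_T,z)\le\operatorname{res}(z_T)\gamma_T\le Cr_T^2$, and (13) with $l=1$ gives $Q(w_T,z)\le Cr_T^2$. Therefore $|f(z_T)-f(w_T)|\le Cr_T^2\le C\varepsilon$, which proves (8) at $z_T$. ∎
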